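\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\IF}{\mathcal{IF}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hth}{\widehat{\theta}_{\beta}}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{A Short Proof of the Limit Theorem for Robust Wald-type Tests under
Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh, Mandal, Mart\'{\i}n and Pardo showed that Wald-type statistics built on
minimum density power divergence estimators have a non-central chi-square limit
when a local alternative is contaminated by a point mass of order $n^{-1/2}$.
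We give a short, self-contained proof, for simple and composite null hypotheses
and for every tuning parameter $\beta\geq0$. One characteristic function
calculation handles the alternative and the contamination together. It also
yields the asymptotic normality of the estimator under contamination, which the
original argument uses without proof. The level and power influence functions
follow. Two examples clarify the role of the assumptions.
\end{abstract}

\section{Introduction}\label{sec1}

A test is of little practical use if a few outliers can destroy its level or
its power. The infinitesimal approach to robustness measures this risk by
moving a fraction $\varepsilon/\sqrt n$ of the probability to a point $x$ and
computing the limiting rejection probability \citep[Chapter 3]{HRRS}.
\citet{GMMP}, hereafter GMMP, did so for the Wald-type tests of \citet{BMMP},
which use the minimum density power divergence estimator (MDPDE) of
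\citet{BHHJ}. Their main result (Theorem 3 for a simple null, Theorem 7 for a
composite one) is that the contamination shifts the local parameter by
$\varepsilon$ times the influence function of the estimator. The power
influence functions (their Theorems 6 and 8) are consequences. Analogues have
since appeared for logistic regression \citep{Logit}, non-homogeneous data
\citep{Nonhom} and queues \citep{Barik}.

The difficulty is that the sampling distribution changes with $n$. GMMP centre
the estimator at the value of the minimum divergence functional at the
contaminated distribution, expand that functional in an infinite Taylor series,
and split the test statistic into three terms. Asymptotic normality about the
moving centre is stated there without proof. A general route to such statements
is Fr\'{e}chet differentiability of the functional, used for tests by
\citet{HR}; see also \citet{BCK}, and \citet{Rieder} for the theory of
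shrinking neighbourhoods. That route is designed for bounded influence
functions, whereas the theorem also covers the classical Wald test. \citet{TB}
study the same contaminated sequence for dual divergence tests, again with a
moving centre, under moment conditions at each alternative. Le Cam's third
lemma \citep[Chapter 6]{vdV} does not apply directly. In a continuous model the
contaminated sample contains $x$ with probability tending to one, so contiguity
fails.

In this paper we expand only at the null value and prove one limit theorem for
sums, Lemma \ref{lem}, which serves as both the central limit theorem and the
law of large numbers. The functional at the contaminated distribution never
appears, and we need no contiguity, local asymptotic normality or limit theorem
for triangular arrays. The ingredients are classical. The lemma adapts the
characteristic function proof of the central limit theorem, and for
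$\varepsilon=0$ its conclusion is the familiar one of Le Cam's third lemma. Its
remainder is controlled by the argument of \citet{Scheffe}; passing from
pointwise to mean differentiability of densities is a theme of \citet{LeCam}.
The step from sums to the estimator is the Taylor argument of \citet{Cramer}
and \citet{Lehmann}. Our contribution is the arrangement that makes these tools
suffice.

Section \ref{sec2} fixes the notation and the assumptions, and Section
\ref{sec3} states the results. Section \ref{sec4} contains two examples, on
which nothing else depends, and Section \ref{sec5} concludes. The proofs are in
the Appendix.

\section{Preliminaries}\label{sec2}

Let $\{f_\theta:\theta\in\Theta\subset\mathbb{R}^p\}$ be densities with respect
to a $\sigma$-finite measure, with distributions $F_\theta$ and scores
$u_\theta=\nabla\log f_\theta$. Here $\nabla$ is differentiation in $\theta$.
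Fix the null value $\theta_0$. We write $u=u_{\theta_0}$, and $E$ always denotes
expectation under $F_{\theta_0}$. The MDPDE $\hth$ is obtained by minimizing
\[
H_n(\theta)=\frac1n\sum_{j=1}^n\rho_\theta(X_j),\qquad
\rho_\theta(y)=
\begin{cases}
\frac{1}{1+\beta}\int f_\theta^{1+\beta}-\frac1\beta f_\theta^\beta(y),&\beta>0,\\[1ex]
-\log f_\theta(y),&\beta=0.
\end{cases}
\]
Put $\xi_\beta(\theta)=\int u_\theta f_\theta^{1+\beta}$ and
\[
J_\beta(\theta)=\int u_\theta u_\theta^Tf_\theta^{1+\beta},\qquad
K_\beta(\theta)=\int u_\theta u_\theta^Tf_\theta^{1+2\beta}
-\xi_\beta(\theta)\xi_\beta^T(\theta),
\]
and let $\Sigma_\beta=J_\beta^{-1}K_\beta J_\beta^{-1}$. The values of these
matrices at $\theta_0$ are denoted by $J$, $K$ and $\Sigma$. Define
\[
\psi=-\nabla\rho_{\theta_0}=uf_{\theta_0}^\beta-\xi_\beta(\theta_0),\qquad
\IF(x)=J^{-1}\psi(x).
\]
The function $\IF$ is the influence function of the MDPDE \citep{BHHJ}, but we
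use only its formula.

\subsection{Wald-type Statistic for the Simple Null Hypothesis}

For $H_0:\theta=\theta_0$ the statistic is
\[
W_n^0=n(\hth-\theta_0)^T\Sigma^{-1}(\hth-\theta_0).
\]
The test rejects when $W_n^0$ exceeds $\chi^2_{p,\alpha}$, the upper $\alpha$
point of $\chi^2_p$.

\subsection{Wald-type Statistic for the Composite Null Hypothesis}

Consider $H_0:m(\theta)=0$, where $m$ takes values in $\mathbb{R}^r$ and
$m(\theta_0)=0$. The $p\times r$ matrix
$M(\theta)=\partial m^T(\theta)/\partial\theta$ is continuous near $\theta_0$,
and $M=M(\theta_0)$ has rank $r$. With
$\Sigma^*(\theta)=M^T(\theta)\Sigma_\beta(\theta)M(\theta)$, the statistic is
\[
W_n=n\,m^T(\hth)\,\Sigma^*(\hth)^{-1}m(\hth),
\]
and the test rejects when $W_n>\chi^2_{r,\alpha}$.

\subsection{Assumptions}\label{sec2.3}

The theorems of GMMP assume the Lehmann conditions and the Basu et al.\
conditions, and so do we throughout. Appendix \ref{A1} lists the parts we use.
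The following four points are implicit in GMMP.
\begin{enumerate}
\item[(i)] The matrix $K$ is finite, and $\Sigma$ (for $W_n^0$) or
$\Sigma^*(\theta_0)$ (for $W_n$) is invertible. The statements have no meaning
otherwise.
\item[(ii)] The contamination point $x$ is a point of the support at which
$\theta\mapsto f_\theta(x)$ has the smoothness that the conditions require
almost everywhere.
\item[(iii)] As the conditions are local, $\hth$ means the consistent root of
$\nabla H_n=0$, as in \citet{BSP}. Its existence under contamination is not
assumed; it is part of Theorem \ref{thm:est}.
\item[(iv)] For the composite null, $\Sigma^*$ is continuous at $\theta_0$.
GMMP use this when they replace $\Sigma^*(\hth)$ by $\Sigma^*(\theta_0)$.
Section \ref{ex1} shows that their theorem fails without it.
\end{enumerate}

\section{Level and Power Influence Functions}\label{sec3}

Fix $d\in\mathbb{R}^p$ and $\varepsilon\geq0$. For large $n$, let
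$X_1,\dots,X_n$ be independent with common distribution
\begin{equation}\label{Pn}
P_n=\Bigl(1-\frac{\varepsilon}{\sqrt n}\Bigr)F_{\theta_n}
+\frac{\varepsilon}{\sqrt n}\,\Delta_x,\qquad
\theta_n=\theta_0+\frac{d}{\sqrt n},
\end{equation}
where $\Delta_x$ is the unit mass at $x$. All limits in law or in probability
refer to this scheme. The power influence function $\mathcal{PIF}(x)$ is the
derivative at $\varepsilon=0$ of the limiting rejection probability. The level
influence function $\mathcal{LIF}(x)$ is the same derivative when $d=0$.

We begin with sums. A normal law with variance zero is read as a point mass.

\begin{lemma}\label{lem}
Let $a$ and $b$ be real-valued measurable functions with $Ea=0$, $Ea^2<\infty$
and $E|b|<\infty$. Then
\[
\sum_{j=1}^n\Bigl(\frac{a(X_j)}{\sqrt n}+\frac{b(X_j)}{n}\Bigr)\toL
\N(\mu,Ea^2),\qquad \mu=Eb+E[a\,d^Tu]+\varepsilon a(x).
\]
\end{lemma}

\begin{proof}
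Given in Appendix \ref{A2}.
\end{proof}

The case $b=0$ controls the gradient of $H_n$, and the case $a=0$ controls its
Hessian. Together they give the limit law of the estimator, in terms of
\[
\dt=d+\varepsilon\,\IF(x).
\]

\begin{theorem}\label{thm:est}
There is a fixed closed ball $U$ centred at $\theta_0$ such that, with
probability tending to one, $H_n$ has exactly one stationary point $\hth$ in
$U$, and this point minimizes $H_n$ over $U$. Moreover,
\[
\sqrt n(\hth-\theta_0)\toL\N(\dt,\Sigma).
\]
\end{theorem}

\begin{proof}
Given in Appendix \ref{A3}.
\end{proof}

By the uniqueness, every consistent sequence of roots or of global minimizers
coincides with $\hth$ with probability tending to one.

To state the results for the tests, define for $k\geq1$ and $s\geq0$
\begin{align}
Q_k(s)&=e^{-s/2}\sum_{v=0}^\infty\frac{s^v}{v!\,2^v}\,
P(\chi^2_{k+2v}>\chi^2_{k,\alpha}),\label{Q}\\
K_k^*(s)&=e^{-s/2}\sum_{v=0}^\infty\frac{s^{v-1}(2v-s)}{v!\,2^v}\,
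P(\chi^2_{k+2v}>\chi^2_{k,\alpha}),\label{Kstar}
\end{align}
where $s^{v-1}(2v-s)$ is read as $-1$ for $v=0$. For $s=t^TAt$, the weights in
(\ref{Q}) are the coefficients $C_v(t,A)$ of GMMP.

\subsection{Simple null hypothesis}

\begin{theorem}[GMMP, Theorems 3 and 6]\label{thm:simple}
Let $A=\Sigma^{-1}$ and $\delta=\dt^{\,T}A\dt$. Under (\ref{Pn}):
\begin{enumerate}
\item $W_n^0\toL\chi^2_p(\delta)$, the chi-square law with $p$ degrees of
freedom and non-centrality $\delta$;
\item $P(W_n^0>\chi^2_{p,\alpha})\to
P(\chi^2_p(\delta)>\chi^2_{p,\alpha})=Q_p(\delta)$;
\item $\mathcal{PIF}(x)=K_p^*(d^TAd)\,d^TA\,\IF(x)$ and $\mathcal{LIF}(x)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix \ref{A4}.
\end{proof}

\subsection{Composite null hypothesis}

\begin{theorem}[GMMP, Theorems 7 and 8]\label{thm:comp}
Let $A=M(M^T\Sigma M)^{-1}M^T$ and $\delta=\dt^{\,T}A\dt$. Under (\ref{Pn}):
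\begin{enumerate}
\item $W_n\toL\chi^2_r(\delta)$;
\item $P(W_n>\chi^2_{r,\alpha})\to
P(\chi^2_r(\delta)>\chi^2_{r,\alpha})=Q_r(\delta)$;
\item $\mathcal{PIF}(x)=K_r^*(d^TAd)\,d^TA\,\IF(x)$ and $\mathcal{LIF}(x)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in Appendix \ref{A4}.
\end{proof}

In both cases a bounded $\IF$ gives a bounded power influence function. Setting
$\varepsilon=0$ gives the uncontaminated local power, and setting $d=0$ gives
the contaminated level.

\begin{remark}\label{rem}
After their Theorems 6 and 8, GMMP add that the level influence functions of all
orders vanish. This is not so at order two. Let $k=p$ or $r$, and
$\gamma=\IF^T(x)A\,\IF(x)$. By (\ref{Q}) the limiting level is
\[
Q_k(\varepsilon^2\gamma)=\alpha+\tfrac12\varepsilon^2\gamma
\bigl\{P(\chi^2_{k+2}>\chi^2_{k,\alpha})-\alpha\bigr\}+O(\varepsilon^4),
\]
and the factor in braces is positive. Quadratic expansions of the level of this
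kind are due to \citet{HR}.
\end{remark}

\section{Examples}\label{sec4}

These examples show that two of the assumptions in Section \ref{sec2.3} cannot
simply be omitted. In both, $|\theta|<1/2$, $\theta_0=0$, and $f_0=\phi$ is the
standard normal density. The letters $c$, $c'$, $C$ and $N$ denote positive
constants.

\subsection{Continuity of the Covariance Matrix}\label{ex1}

Take $\beta=0$, $m(\theta)=\theta$ and, for $\theta\neq0$,
\[
f_\theta(y)=(1-\theta^4)\phi(y-\theta)+\theta^4\phi(y-\theta^{-2}).
\]
The second term is smooth in $\theta$, and all its derivatives vanish at $0$.
Let $w\leq1$ be its share of $f_\theta(y)$. For $1\leq j\leq3$,
\[
|\partial_\theta^jf_\theta(y)|/f_\theta(y)\leq
C(1+|y|)^3+C(|y|+\theta^{-2})^Nw .
\]
When $\theta^{-2}>4(1+|y|)$ we have $w\leq\exp(-\theta^{-4}/4)$. These ratios,
and hence $\partial_\theta^3\log f_\theta$, are therefore bounded by a fixed
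polynomial in $|y|$. The information identities hold at $0$ as in the normal
location model, and elsewhere by differentiation under the integral sign. So the
Lehmann conditions hold, and for $\beta=0$ they contain the others.

The Fisher information satisfies $I(0)=1$. However, for $z=y-\theta^{-2}$ in
$[-1,1]$ and $\theta\to0$, we have $f_\theta(y)\sim\theta^4\phi(z)$ and
$\partial_\theta f_\theta(y)=-2\theta z\phi(z)+O(|\theta|^3)$, uniformly in $z$.
Thus $I(\theta)\geq c\theta^{-2}$ for small $\theta\neq0$. Let
$d=\varepsilon=0$. By Theorem \ref{thm:est}, $\hth$ is small and non-zero with
probability tending to one, and then $W_n=n\hth^{\,2}I(\hth)\geq cn$. So Theorem
\ref{thm:comp} fails without (iv).

\subsection{The Lehmann Conditions}\label{ex2}

GMMP define the Lehmann conditions as Assumptions A--D of
\citet[p.~429]{Lehmann}. The abridged list (LB1)--(LB5) in their appendix leaves
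out the bound on the third derivatives of $\log f_\theta$. That list alone, with
true density $f_{\theta_0}$, does not give the theorem for the minimizer of
$H_n$. Take $\beta=1$, a smooth density $\kappa$ supported in $[-1,1]$ with
$\kappa(0)>0$, and, for $\theta\neq0$,
\[
f_\theta(y)=(1-\theta^2-\theta^{10})\phi(y-\theta)+\theta^2\kappa(y-1/\theta)
+\theta^{-4}\kappa\bigl(\theta^{-14}(y+1/\theta)\bigr).
\]
The last two terms vanish unless $1/|\theta|\leq|y|+1$. They are thus smooth in
$\theta$, with derivatives bounded by polynomials in $|y|$. They add to
$\int f_\theta^2$ the quantity $(\theta^4+\theta^6)\int\kappa^2$ and smooth
cross terms whose derivatives all vanish at $0$. It follows that (LB1)--(LB5),
which are (L1) and (B1)--(B3) below, hold.

Let $d=1$ and $\varepsilon=0$. With probability tending to $1-e^{-1}$, some
observation $Y$ lies in $[\sqrt n-1,\sqrt n+1]$ and all observations outside
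this interval lie in $[-\log n,\log n]$. On this event $H_n(-1/Y)\leq-cn$. The
first two terms of $f_\theta$ are bounded, so $H_n(\theta)\leq-cn$ requires
$\theta^{-4}\geq c'n$ and an observation within distance $1$ of $-1/\theta$.
This forces $-1/\theta=\sqrt n+O(1)$. On this event, then, any minimizer of
$H_n$ over a fixed compact neighbourhood of $0$ equals $-n^{-1/2}(1+o(1))$. The
resulting $W_n^0$ cannot have a continuous limit law.

\section{Concluding Remarks}\label{sec5}

The alternative and the outlier each add one term to the exponent of a
characteristic function, namely $iE[a\,d^Tu]$ and $i\varepsilon a(x)$. When $a$
runs over the coordinates of $\IF$, these terms make up the shift
$d+\varepsilon\IF(x)$. No boundedness of $\IF$ is involved, so the robust tests
and the classical Wald test are covered by the same proof. Boundedness matters
only afterwards, when $x$ is varied in the limiting formulas. The results of
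GMMP on the second order influence function of the statistic and on the
chi-square inflation factor are separate from their limit theorem, and we have
not revisited them.

\appendix

\section{Appendix}

\subsection{Lehmann and Basu et al.\ conditions}\label{A1}

We use the following parts of Assumptions A--D of \citet[p.~429]{Lehmann} and of
conditions D1--D5 of \citet{BSP}. Here $\omega\subset\Theta$ is a small open
ball centred at $\theta_0$, and ``integrable'' refers to $F_{\theta_0}$.
\begin{itemize}
\item[(L1)] The set $\{y:f_\theta(y)>0\}$ does not depend on $\theta$. For
almost every $y$ in it, $\theta\mapsto f_\theta(y)$ is of class $C^3$ on
$\omega$.
\item[(L2)] $Eu=0$, and $E[uu^T]=-E[\nabla^2\log f_{\theta_0}]$ is finite.
\item[(L3)] The third partial derivatives of $\log f_\theta(y)$ are bounded on
$\omega$ by an integrable function of $y$.
\item[(B1)] For $\beta>0$, three differentiations under the integral sign are
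allowed in $\int f_\theta^{1+\beta}$ and in $\int f_\theta^\beta f_{\theta_0}$.
\item[(B2)] $J$ is positive definite.
\item[(B3)] The third partial derivatives of $\rho_\theta(y)$ are bounded on
$\omega$ by an integrable function of $y$.
\end{itemize}
After shrinking $\omega$ we may take the bound in (B3) to be finite at $x$.
Indeed, by (ii), $\rho_\theta(x)-\rho_\theta(y)$ is of class $C^3$ for almost
every $y$. The exceptional null set then excludes $x$, so it has
$P_n$-probability zero and can be ignored.

\subsection{Proof of Lemma \ref{lem}}\label{A2}

Define $R_n$ by
\begin{equation}\label{ratio}
\frac{f_{\theta_n}}{f_{\theta_0}}=1+\frac{d^Tu}{\sqrt n}+\frac{R_n}{n}.
\end{equation}
By Taylor's formula, $R_n\to R=\frac12d^T(\nabla^2\log f_{\theta_0}+uu^T)d$
almost everywhere. By (L1) and (L2), $ER_n=ER=0$. Since $z-1\geq\log z$,
\[
R_n\geq n\log\frac{f_{\theta_n}}{f_{\theta_0}}-\sqrt n\,d^Tu\geq-G,\qquad
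G=\tfrac12|d|^2\sup_{\theta\in\omega}\|\nabla^2\log f_\theta\|,
\]
and $G$ is integrable by (L2), (L3) and the mean value theorem. Thus
$(R-R_n)^+\leq|R|+G$, and dominated convergence gives
\begin{equation}\label{L1conv}
E|R_n-R|=2E(R-R_n)^+\to0 .
\end{equation}

Now put
\[
g_n=\exp\Bigl\{i\Bigl(\frac a{\sqrt n}+\frac bn\Bigr)\Bigr\}-1,\qquad
h_n=ng_n-i\sqrt n\,a .
\]
At every point, $h_n\to ib-a^2/2$ and $\sqrt n\,g_n\to ia$. The inequalities
$|e^{i(s+t)}-e^{is}|\leq|t|$ and $|e^{is}-1-is|\leq s^2/2$ give
\[
|h_n|\leq|b|+a^2/2,\qquad n|g_n|^2=-2\operatorname{Re}h_n\leq2|b|+a^2 .
\]
By (\ref{ratio}) and $Ea=0$,
\begin{align*}
n\int g_n\,dF_{\theta_n}&=Eh_n+E[\sqrt n\,g_n\,d^Tu]+E[g_nR_n]\\
&\to\bigl(iEb-\tfrac12Ea^2\bigr)+iE[a\,d^Tu]+0 .
\end{align*}
The first two limits hold by dominated convergence, because
$(2|b|+a^2)^{1/2}|d^Tu|$ is a product of square integrable functions. For the
third, $|g_n|\leq2$ gives the bound $E|g_nR|+2E|R_n-R|$, which tends to zero by
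dominated convergence and (\ref{L1conv}).

The point mass in (\ref{Pn}) contributes
$\varepsilon\sqrt n\,g_n(x)\to i\varepsilon a(x)$ to $n\int g_n\,dP_n$, and the
weight of $F_{\theta_n}$ tends to one. Hence
$n\int g_n\,dP_n\to i\mu-\frac12Ea^2$, and
\[
\Bigl(1+\int g_n\,dP_n\Bigr)^n\to\exp\bigl(i\mu-\tfrac12Ea^2\bigr).
\]
The left side is the characteristic function, at the point $1$, of the sum in
the lemma. Replacing $(a,b)$ by $(ta,tb)$ gives convergence at every real $t$,
and L\'{e}vy's continuity theorem completes the proof.

\subsection{Proof of Theorem \ref{thm:est}}\label{A3}

The definitions and $Eu=0$ give $E\psi=0$, $E[\psi\psi^T]=K$ and
$E[\psi u^T]=J$. Lemma \ref{lem} with $b=0$ and $a=t^T\psi$, for each
$t\in\mathbb{R}^p$, and the Cram\'{e}r--Wold device yield
\begin{equation}\label{score}
S_n:=-\sqrt n\,\nabla H_n(\theta_0)\toL\N\bigl(Jd+\varepsilon\psi(x),K\bigr)
=\N(J\dt,K).
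\end{equation}

Next, $E[\nabla^2\rho_{\theta_0}]=J$. For $\beta=0$ this is (L2). For $\beta>0$
put $w_\theta=u_\theta f_\theta^\beta$. By (B1),
$\nabla\rho_\theta=\int w_\theta f_\theta-w_\theta$, and the integral has
Jacobian $E[\nabla w_{\theta_0}]+J$ at $\theta_0$, which proves the identity.

By (B3), $\nabla^2\rho_\theta(y)$ is Lipschitz on $\omega$ with an integrable
constant $L(y)$ that is finite at $x$. Apply Lemma \ref{lem} with $a=0$, taking
for $b$ the function $L$ and the entries of $\nabla^2\rho_{\theta_0}$. We find
that $\eta_n=\|\nabla^2H_n(\theta_0)-J\|\to0$ in probability and that, with
probability tending to one,
\begin{equation}\label{hess}
\|\nabla^2H_n(\theta)-J\|\leq\eta_n+(1+EL)\,|\theta-\theta_0|
\quad\text{for all }\theta\in\omega .
\end{equation}

Let $2\lambda>0$ be the least eigenvalue of $J$. Choose a closed ball
$U\subset\omega$ about $\theta_0$ with radius $0<\tau<\lambda/(1+EL)$. By
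(\ref{hess}) and (\ref{score}), with probability tending to one
$\nabla^2H_n\succeq\lambda I_p$ on $U$, and on the boundary of $U$
\[
H_n(\theta)-H_n(\theta_0)\geq\tfrac12\lambda\tau^2-\tau|S_n|/\sqrt n>0 .
\]
On this event $H_n$ is strictly convex on $U$ and has an interior minimizer
$\hth$, which is its only stationary point in $U$. Integrating the Hessian from
$\theta_0$ to $\hth$ gives
\[
S_n=\bar J_n\sqrt n(\hth-\theta_0),\qquad
\bar J_n=\int_0^1\nabla^2H_n\bigl(\theta_0+t(\hth-\theta_0)\bigr)\,dt
\succeq\lambda I_p .
\]
So $|\hth-\theta_0|\leq|S_n|/(\lambda\sqrt n)\to0$ in probability, and then
$\bar J_n\to J$ in probability by (\ref{hess}). Slutsky's lemma and
(\ref{score}) give $\sqrt n(\hth-\theta_0)\toL\N(\dt,J^{-1}KJ^{-1})$.

\subsection{Proof of Theorems \ref{thm:simple} and \ref{thm:comp}}\label{A4}

Theorem \ref{thm:est} and the delta method give
$\sqrt n\,m(\hth)\toL\N(M^T\dt,M^T\Sigma M)$. By (iv),
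$\Sigma^*(\hth)\to M^T\Sigma M$ in probability. Hence $W_n\toL|Z|^2$, where
\[
Z\sim\N\bigl((M^T\Sigma M)^{-1/2}M^T\dt,\;I_r\bigr).
\]
The mean of $Z$ has squared length $\delta$, which proves part 1 of Theorem
\ref{thm:comp}.

The limit law is continuous, so the rejection probabilities converge. Completing
the square in the Gaussian integral shows that the Laplace transform of $|Z|^2$
at $t\geq0$ is
\[
(1+2t)^{-r/2}\exp\Bigl(-\frac{t\delta}{1+2t}\Bigr)
=e^{-\delta/2}\sum_{v=0}^\infty\frac{\delta^v}{v!\,2^v}\,(1+2t)^{-(r+2v)/2}.
\]
This identifies $\chi^2_r(\delta)$ as the classical Poisson mixture of the laws
$\chi^2_{r+2v}$, and proves part 2.

The power series in (\ref{Q}) converges everywhere, and termwise differentiation
gives $2Q_r'=K_r^*$. At $\varepsilon=0$ we have $\delta=d^TAd$ and
$\partial\delta/\partial\varepsilon=2d^TA\,\IF(x)$. The chain rule gives the
formula for $\mathcal{PIF}$, and $d=0$ gives $\mathcal{LIF}=0$. This is part 3.

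The same argument proves Theorem \ref{thm:simple}. Take
$m(\theta)=\theta-\theta_0$, $r=p$ and $M=I_p$, and replace $\Sigma^*(\hth)$ by
the constant matrix $\Sigma$, so that (iv) is not needed.

\end{document}
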